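# A Short Proof of the Hardness of Optimal Surveillance for Epidemic Prevalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Testing in an epidemic is expensive, so one would like to test the individuals who reveal the most about the size of the outbreak. Mishra et al. (2026) formalized this as the TestPrev problem. Their main theorem states that TestPrev is NP-hard for one-hop spread, and stays so when the budget may be exceeded by a factor $(1-\epsilon)\log n$. Their argument goes through the inapproximability of Set Cover, which rests on probabilistically checkable proofs (PCPs).

We prove both parts with one short reduction from Partition. The network is a star with a known source, and the only outside result used is the NP-hardness of Partition. The logarithmic factor can be replaced by any polynomial-time computable factor. As complements, we determine the approximability of a promise version of the problem, and derive the optimal sensor spacing on a path without calculus.

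## 1 Introduction

Surveillance of an outbreak on a contact network means observing a small set $A$ of nodes and drawing conclusions about the whole population. Mishra et al. (2026) proposed choosing $A$ so that the observed states $X_A$ have maximum mutual information with the weighted number of infections $Z$. Their hardness theorem for this problem motivates the use of heuristics on general networks.

Here we ask how little is needed to prove that theorem. The answer comes from one observation. If a source infects each of $N$ neighbors with probability $1/2$, then $Z$ is a uniformly random subset sum of their weights. Its entropy is $N$ when all subset sums are distinct, and is smaller otherwise. So it is already hard to decide whether any test is needed, and a larger budget does not remove this difficulty.

**Our contributions.**

1. We give a self-contained proof of both parts of the hardness theorem (Theorem 1). It uses no inapproximability result and no lemma of Mishra et al. It also avoids a gap in the original reduction, which we describe and repair in the supplement.
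2. We show that finding a good test set is hard even when one is promised to exist within the budget, and the budget may be exceeded by a factor $n^{1-\delta}$ (Theorem 2). A factor $n$ is trivial to achieve. This result is not needed for Theorem 1.
3. We give a few-line proof of the other theorem of Mishra et al., on path networks (Theorem 3).

Theorems 1 and 3 are proved in full in the main text. The proof of Theorem 2 is in the technical supplement.

## 2 Problem Definition

**Disease model.** We use the independent cascade model on a directed network $G=(V,E)$ with $n=|V|$. The seeds are infected initially. A newly infected node $u$ gets one independent chance, with probability $\lambda_{(u,v)}$, to infect each out-neighbor $v$. In the *one-hop* model only the seeds transmit. Theorems 1 and 3 use a single known seed. Theorem 2 uses independent random seeds, as several examples of Mishra et al. do.

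Let $X_v\in\{0,1\}$ indicate whether $v$ is infected, and write $X_A=(X_v)_{v\in A}$. Each node has a weight $w_v\ge0$ and a testing cost $c_v\ge 0$. The *prevalence* is $Z=\sum_v w_vX_v$. Numbers are written in binary, and logarithms have base 2.

**The TestPrev problem.** Since $I(X_A;Z)=H(Z)-H(Z\mid X_A)$, the goal is to make $H(Z\mid X_A)$ small. The decision problem of Mishra et al. takes a budget $k$ and a rational $R\ge 0$. It asks whether some $A\subseteq V$ of cost at most $k$ has $H(Z\mid X_A)\le R$. Equivalently, it asks whether $\mathrm{OPT}\le k$, where
$$\mathrm{OPT}=\min\Big\{\sum_{v\in A}c_v \;:\; H(Z\mid X_A)\le R\Big\}.$$

**Violating the budget.** TestPrev is NP-hard *under violation by a factor* $\rho\ge1$ if it is NP-hard to distinguish $\mathrm{OPT}\le k$ from $\mathrm{OPT}>\rho k$. In that case, unless P = NP, no polynomial-time algorithm finds a set with $H(Z\mid X_A)\le R$ and cost at most $\rho\cdot\mathrm{OPT}$, because the cost of its output would separate the two cases. This consequence is the form in which Mishra et al. argue part (b) of their theorem. Hardness for one factor implies hardness for all smaller factors.

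## 3 Related Work

The closest work is Mishra et al. (2026), whose Theorems 1 and 6 we reprove. They reduce from Set Cover and cite Feige (1998). The NP-hardness of approximating Set Cover within $(1-\epsilon)\ln n$ was later established by Dinur and Steurer (2014). Since the greedy algorithm achieves $1+\ln n$, that route does not reach $(1-\epsilon)\log_2 n$ for small $\epsilon$.

Woeginger and Yu (1992) proved that it is NP-complete to decide whether two different subsets of given integers have the same sum. The digit construction below reproves the hardness in their result so that our argument is complete; we claim no novelty for that step. Kovačević, Stanojević and Šenk (2012) combined Subset Sum and Partition with equality cases of entropy inequalities, for optimization over couplings. Krause and Guestrin (2009) showed that even evaluating the value of information is hard in simple graphical models. Simas (2026) proves inapproximability for selecting the inputs of a succinctly described decision rule. Creating an approximation gap with large costs goes back to Sahni and Gonzalez (1976).

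Theorem 2 uses the standard encoding of satisfiability as a hitting set problem. It also uses the tree-pruning method from the study of P-selective and sparse sets (Selman 1979; Hemaspaandra and Ogihara 2002, Chapter 1). Theorem 3 applies the familiar fact that a quantizer has maximum output entropy when its cells are equally likely (Messerschmitt 1971).

## 4 Analytical Results

**Complexity results for TestPrev.** The Partition problem gives positive integers $a_1,\dots,a_m$ and asks for a set $S\subseteq\{1,\dots,m\}$ with $\sum_{i\in S}a_i=\sum_{i\notin S}a_i$. It is NP-hard (Karp 1972).

**Theorem 1.** *(a) TestPrev is NP-hard in the one-hop model. (b) It remains NP-hard under violation by a factor $(1-\epsilon)\log n$, for every $\epsilon<1$, and indeed by any positive integer factor $\rho(n)$ computable in time polynomial in $n$. Both parts hold on a star with a known source at its center and all edge probabilities equal to $1/2$.*

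*Proof.* Given $a_1,\dots,a_m$, put $B=5+\sum_i a_i$ and $N=2m+1$. The source has weight $0$. It points to $N$ leaves $t,u_1,v_1,\dots,u_m,v_m$, with weights
$$w_t=\sum_{i=1}^m B^i,\qquad w_{u_i}=B^i+a_i,\qquad w_{v_i}=2B^i .$$
Every node costs $\rho(n)+1$, where $n=N+1$. Set $k=1$ and $R=N-2^{1-N}$. This instance can be written down in polynomial time.

The vector $X$ of leaf states is uniform on $\{0,1\}^N$, and
$$Z=\sum_{i=1}^m a_iX_{u_i}+\sum_{i=1}^m\big(X_t+X_{u_i}+2X_{v_i}\big)B^i. \tag{1}$$
The first sum and all the coefficients in parentheses are less than $B$. So they are the base-$B$ digits of $Z$.

*Two different outcomes give the same $Z$ if and only if a partition exists.* Suppose $x\ne x'$ give the same $Z$. If $x_t=x'_t$, then digit $i$ determines the states of $u_i$ and $v_i$ for every $i$, which forces $x=x'$. Hence $x_t\ne x_t'$, and the parity of digit $i$ gives $x_{u_i}\neq x'_{u_i}$ for every $i$. Equality of digit $0$ now says that $S=\{i:x_{u_i}=1\}$ is a partition. Conversely, if $S$ is a partition, then by (1) the two sets of infected leaves
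$$\{t\}\cup\{u_i:i\in S\}\qquad\text{and}\qquad\{v_i:i\in S\}\cup\{u_i:i\notin S\}$$
give the same digits.

*The entropy detects this.* As $Z$ is a function of $X$, we have $H(Z)=N-H(X\mid Z)$. If there is no partition, $Z$ determines $X$, so $H(Z)=N>R$. If there is one, some value of $Z$ comes from $j\ge2$ outcomes. That value contributes $j2^{-N}\log j\ge2^{1-N}$ to $H(X\mid Z)$, so $H(Z)\le R$.

Thus the empty set meets the threshold exactly when a partition exists. Every other set costs more than $\rho(n)k$. So $\mathrm{OPT}\le k$ if there is a partition, and $\mathrm{OPT}>\rho(n)k$ if there is none. Taking $\rho=1$ gives (a). Taking $\rho(n)=\lceil1-\epsilon\rceil\,n$ covers the factor $(1-\epsilon)\log n$ in (b). ∎

**Remark.** The gap does not depend on the optimum being zero. Add one more leaf, with weight $1/2$ and cost $1$. The new prevalence has entropy $H(Z)+1\ge H(Z\mid X_t)+1=N>R$, and testing the new leaf lowers this to $H(Z)$. So $\mathrm{OPT}=1$ if there is a partition, and $\mathrm{OPT}>\rho(n)$ otherwise.

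**Evaluation vs. selection.** The instances above have large weights, and their difficulty lies in evaluating the objective. This is consistent with the polynomial-time evaluation for one-hop spread in Mishra et al. (Lemma 2), whose proof is for unit weights. The next result shows that choosing the set is also hard, with 0/1 weights, even for an algorithm that is told a solution exists.

**Theorem 2.** *Fix $0<\delta<1$. Unless P = NP, no polynomial-time algorithm returns, on every instance with $\mathrm{OPT}\le k$, a set of cost at most $n^{1-\delta}k$ with $H(Z\mid X_A)\le R$. This holds for one-hop spread from independent random seeds, with weights in $\{0,1\}$ and $k=1$.*

The proof is in the supplement. The exponent is best possible: the set of all nodes of cost at most $k$ costs at most $nk$, and it contains every set within the budget.

## 5 Path Networks

Consider the path $0\to1\to\dots\to n$ with source $0$, unit weights, no hop limit, and edge probability $\lambda\in(0,1)$. Place sensors at $i_1\le\dots\le i_k$, with separations $g_j=i_j-i_{j-1}$, where $i_0=0$.

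As Mishra et al. observe, $Z$ determines all node states, so $I(X_A;Z)=H(X_A)$. The infected sensors form an initial segment. Hence $H(X_A)$ is the entropy of the probability vector
$$\big(1-\lambda^{i_1},\ \lambda^{i_1}-\lambda^{i_2},\ \dots,\ \lambda^{i_{k-1}}-\lambda^{i_k},\ \lambda^{i_k}\big). \tag{2}$$
By the chain rule this equals $\sum_j\lambda^{i_{j-1}}h(\lambda^{g_j})$, where $h$ is the binary entropy function. Their relaxation maximizes this expression over real $g_j\ge0$.

**Theorem 3.** *If $n>-\log(k+1)/\log\lambda$, the relaxation has the unique optimum*
$$g_j=\log\Big(\frac{k+1-j}{k+2-j}\Big)\Big/\log\lambda,\qquad j=1,\dots,k,$$
*and its value is $\log(k+1)$.*

*Proof.* The vector (2) has $k+1$ entries. Its entropy is therefore at most $\log(k+1)$, with equality exactly when it is uniform, that is, when $\lambda^{i_j}=(k+1-j)/(k+1)$ for all $j$. Dividing consecutive equations gives $g_j$. These positions lie on the path, since $i_k=-\log(k+1)/\log\lambda<n$. ∎

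## 6 Conclusions

The hardness of TestPrev, with or without budget violation, follows from the fact that the entropy of a random subset sum detects coinciding sums. Neither covering structure nor PCPs are needed. All our reductions use non-uniform weights. They do not settle the complexity of the case in which all weights and costs equal one, which is a natural next question.

---

# Technical Supplement

The proof of Theorem 1 does not use anything below.

## Additional details for Section 1

**The Set Cover reduction.** The reduction of Mishra et al. has $r$ set nodes, each infected with probability $1/r$ and pointing to its element nodes. The prevalence counts the infected elements. Set nodes cost $1$, element nodes cost more than the budget, and $R=0$. The forward direction argues that selecting a cover makes every element infected. However, testing a node does not infect it.

For a counterexample, take the sets $\{1\},\{1,2\},\{1,2,3\}$ and budget $1$. A cover of size one exists. An affordable test set contains at most one set node. When that node is not a seed, either of the other two may be the only seed, and these outcomes give different values of $Z$. So no affordable set has $H(Z\mid X_A)=0$. This holds both for independent seeds and for a single uniformly random seed among the set nodes.

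Reversing the edges repairs the reduction. Let the elements be seeds independently with probability $1/2$. Each element infects, with probability $1$, the nodes of the sets containing it and one extra node $z$. Give $z$ weight $1$ and all other nodes weight $0$. Set nodes cost $1$, and all other nodes cost more than the budget.

If $A$ is a cover, then $Z$ is the OR of the states in $A$, so $H(Z\mid X_A)=0$. If $A$ misses an element $e$, it cannot distinguish "no seed" from "only $e$ is a seed", so $H(Z\mid X_A)>0$. Thus, with random seeds, part (a) also holds for 0/1 weights, small costs and $R=0$.

## Additional details for Section 4

**Lemma 1.** *Let $F$ be a set of clauses over $\nu\ge2$ variables that contains the set $T$ of all clauses $x\vee\neg x$. In polynomial time one can construct a threshold $R$ and a one-hop network with 0/1 weights and $1+2\nu+|F|$ nodes, including one node for each clause, with the following property. For $T\subseteq A\subseteq F$, we have $H(Z\mid X_A)\le R$ if and only if $A$ is unsatisfiable.*

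*Proof.* Create a node $z$, seeded with probability $1/2$, and a node for each literal, seeded with probability $p=16^{-\nu}$, all independently. Each clause node receives edges of probability $1$ from $z$ and from its literals. Give $z$ weight $1$ and all other nodes weight $0$, so that $Z=X_z$. Put $R=p^\nu=2^{-4\nu^2}$.

Let $q$ be the probability that every clause in $A$ contains a seeded literal. If some node of $A$ is uninfected, then $Z=0$. All nodes of $A$ are infected with probability $(1+q)/2$, and given this event, $Z=0$ has probability $q/(1+q)$. Therefore
$$H(Z\mid X_A)=f(q):=\tfrac12\big[q\log(1+1/q)+\log(1+q)\big].$$
The function $f$ is increasing, since $f'(q)=\frac12\log(1+1/q)$. For $0<q<1$ we have $q\le\log(1+q)\le 2q$ and $1<\log(1+1/q)\le\log(2/q)$. These give
$$q<f(q)\le\tfrac q2\log(8/q).$$

If $A$ is satisfiable, it is enough to seed the $\nu$ literals of a satisfying assignment. So $q\ge R$ and $f(q)>R$.

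If $A$ is unsatisfiable, a set of literals meeting all its clauses has at least $\nu+1$ members. Indeed, it contains a literal of every variable because $T\subseteq A$, and exactly $\nu$ such literals would form a satisfying assignment. A union bound gives $q\le4^\nu p^{\nu+1}=4^{-\nu}R$. Hence, for $\nu\ge 2$,
$$f(q)\le\tfrac12\,4^{-\nu}(4\nu^2+2\nu+3)\,R\le R. \qquad ∎$$

*Proof of Theorem 2.* Suppose such an algorithm exists. We use it to decide satisfiability of CNF formulas, which is NP-complete (Cook 1971). Let $\varphi$ have variables $x_1,\dots,x_r$, and let $L$ be its number of variables plus its number of clauses. Put $M_0=(10L)^{\lceil1/\delta\rceil}$. Call a partial assignment *good* if it extends to a satisfying assignment of $\varphi$.

*Pruning step.* Let $P$ be a list of $M>M_0$ distinct assignments to $x_1,\dots,x_i$. We show how to delete one member so that, if $P$ had a good member, it still has one.

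Introduce a variable $y_\pi$ for each $\pi\in P$. Let $F_0$ consist of:

- the clauses of $\varphi$;
- the clause $\bigvee_{\pi\in P}y_\pi$;
- the clauses $\neg y_\pi\vee\ell$, for each $\pi\in P$ and each literal $\ell$ made true by $\pi$;
- the clauses $x\vee\neg x$ for all $r+M$ variables.

Apply Lemma 1 to $F_0$ together with the $M$ unit clauses $\neg y_\pi$. Clauses of $F_0$ cost $0$, the added unit clauses cost $1$, and all other nodes cost $n$. Set $k=1$. The network has $n\le 2+2r+L+4M+Mr\le10LM$ nodes, so
$$n^{1-\delta}\le10L\,M^{1-\delta}<M.$$

Run the algorithm for its allotted time. If it returns a set $A$ of cost less than $M$, delete some $\pi$ whose unit clause is not in $A$. Otherwise delete any member.

A deletion can only do harm when $P$ has exactly one good member $\pi^*$, so assume this. Any assignment satisfying $F_0$ makes some $y_\pi$ true, and that $\pi$ is good. Hence $F_0\cup\{\neg y_{\pi^*}\}$ is unsatisfiable, and Lemma 1 gives $\mathrm{OPT}\le1$.

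The algorithm therefore returns a set $A$ of cost at most $n^{1-\delta}$ with $H(Z\mid X_A)\le R$. By its cost, $A$ contains only clause nodes. Adding $F_0$ cannot increase the conditional entropy, so $F_0\cup A$ is unsatisfiable by Lemma 1.

It follows that $A$ contains $\neg y_{\pi^*}$. Otherwise we could satisfy $F_0\cup A$ by taking a satisfying extension of $\pi^*$, setting $y_{\pi^*}$ true, and setting every other $y_\pi$ false. So $\pi^*$ is not deleted.

*Deciding $\varphi$.* Start with the list containing only the empty assignment. For $i=1,\dots,r$, extend each member by both values of $x_i$, and prune until at most $M_0$ members remain. The list never has more than $2M_0$ members, so this takes polynomial time. If $\varphi$ is satisfiable, the list always contains a good member. Evaluating $\varphi$ on the final list therefore decides it, and P = NP. ∎
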